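# No deterministic parameter-free algorithm for uncountable families of asymptotically quasi-φ-nonexpansive mappings in dimension two or more

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monotone projection algorithm of Qin, Bin Dehaish, Latif and Cho handles uncountable families of mappings, but it uses the asymptotic constants of each mapping. We show that evaluations of the mappings cannot replace this information. Let $C$ be a closed convex set, not contained in a line, in a smooth and strictly convex Banach space, and let $0<\theta<\frac12\operatorname{diam}C$. Consider a deterministic algorithm which learns about an uncountable family only by evaluating every member finitely many times per iteration. We construct a family of asymptotically quasi-φ-nonexpansive mappings, with a unique common fixed point, on which its asymptotic error is at least $\theta$. On a ball, the algorithm is therefore no better in the worst case than always returning the center. For compact $C$, an algorithm of this kind which always approaches the solution set exists if and only if the index set is countable or $C$ lies in a line.

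**Keywords:** Asymptotically quasi-φ-nonexpansive mapping, uncountable family, monotone projection, lower bound.

**MSC:** 47H09, 47J25, 65Y20.

## 1. Introduction

Many convex feasibility problems have one constraint for each value of a continuous parameter, and so lead to uncountable families of operators. The projection methods descending from Haugazeau [7] suit such families, because any number of half-spaces can be intersected in one step. Kimura and Takahashi [10] applied the shrinking method of [18] to arbitrary families of relatively nonexpansive mappings. Their algorithm needs nothing but values of the mappings.

For mappings of asymptotic type, the half-spaces are enlarged by a tolerance computed from the asymptotic constants. See [9] for one mapping, [2] for finite families and [4] for countable ones. Qin, Bin Dehaish, Latif and Cho [14] allow an arbitrary index set and add equilibrium problems. Their $j$-th cut for the $i$-th mapping has the tolerance $(k_{(j,i)}-1)D_{(j,i)}+\xi_{(j,i)}$.

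The constants $k_{(j,i)}$ and $\xi_{(j,i)}$ are rarely known, so one would like to remove them. There are precedents. Schu's iteration [16] for one mapping does not use its constants, although its analysis needs a summability condition. Parameter-free methods for related problems are given in [5, 19].

The closest negative results known to us concern other questions. Neumann [12] classifies the noncomputability of fixed points and convergence rates for nonexpansive mappings. Shehu [17] shows, in a stochastic setting, that accuracy cannot be certified without a bound on the modulus of the mapping. Neither result excludes a convergent iteration.

Here we prove that, for uncountable families and in dimension at least two, no deterministic algorithm based on evaluations alone always converges, even weakly (Theorem 3.1). This holds even if all mappings are evaluated in parallel and each has its own line search. The cause is uncountability itself. On a compact set, countable families with a unique solution can be solved without the constants, and one number per mapping restores convergence for the families we construct (Theorem 3.3). The lower bound already holds for $\aleph_1$ mappings, and it uses no axiom beyond ZFC.

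The proof uses a resisting oracle in the sense of Nemirovski and Yudin [11]. It also borrows the locking-sequence argument of Blum and Blum [3] and two classical facts from set theory.

## 2. Preliminaries

Throughout, $B$ is a real, smooth and strictly convex Banach space with normalized duality mapping $J$, and $C\subset B$ is nonempty, closed and convex. The functional
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$
is continuous, nonnegative, and zero only when $x=y$. For a nonempty compact convex set $K$, let $Proj_Kx$ be the unique minimizer of $\phi(\cdot,x)$ on $K$. This mapping is continuous and satisfies Alber's inequality [1]
$$\phi(v,Proj_Kx)+\phi(Proj_Kx,x)\le\phi(v,x),\qquad v\in K.\tag{2.1}$$

A mapping $T:C\to C$ with $Fix(T)\neq\emptyset$ is *generalized asymptotically quasi-φ-nonexpansive* if
$$\phi(p,T^nx)\le k_n\phi(p,x)+\xi_n,\qquad x\in C,\ p\in Fix(T),\ n\ge1,$$
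where $1\le k_n\to1$ and $0\le\xi_n\to0$. It is *asymptotically quasi-φ-nonexpansive* if $\xi_n\equiv0$, and *quasi-φ-nonexpansive* if also $k_n\equiv1$. It is *uniformly asymptotically regular* if $\sup_{x\in C}\|T^{n+1}x-T^nx\|\to0$. It is *closed* if its graph is closed, which for compact $C$ means that it is continuous.

We call $T$ *tame* if it is continuous, uniformly asymptotically regular and asymptotically quasi-φ-nonexpansive with $k_n=1$ for all large $n$. A family $\{T_i\}_{i\in\Omega}$ is *admissible* if its members are tame and have exactly one common fixed point.

**Definition 2.1.** A *parameter-free algorithm* knows $B$, $C$ and $\Omega$, and works deterministically as follows. In iteration $n$, using the record of all earlier queries and answers, it assigns a *probe* to each $i\in\Omega$. A probe is a rule which, given the answers it has received so far, either names a point $x\in C$ and receives $T_ix$, or stops. The algorithm then outputs a point $x_n\in B$, which is a function of the whole record. It is an algorithm *for* a class of families if, on each family in that class, every probe stops after finitely many queries.

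**Remark 2.2.** The lengths of the probes need not be bounded, and the rules need not be continuous, measurable or computable. The definition thus permits powers $T_i^n$, separate backtracking for each $i$, and suprema or intersections over all of $\Omega$. Admissible families, together with the bifunctions $F_i\equiv0$, meet all the conditions that [14, Theorem 3.1] imposes on mappings and bifunctions. Lower bounds for them therefore apply to the combined problem studied there.

We shall use three lemmas. In the first, part (2) is the standard reason why the ideal of countable sets is not precipitous; see [8, Chapter 22].

**Lemma 2.3.**

1. *Some subset of $\{0,1\}^{\mathbb N}$ of cardinality $\aleph_1$ contains no nonempty perfect set.*
2. *Each uncountable $E\subset\omega_1$ can be assigned an uncountable subset $E^\circ$ so that the following holds. If $E_1\supset E_2\supset\cdots$ are uncountable and $E_{n+1}\subset E_n^\circ$ for infinitely many $n$, then $\bigcap_nE_n=\emptyset$.*

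*Proof.* For (1), take $\aleph_1$ points of a Bernstein set [13, Chapter 5]. For (2), enumerate $E$ increasingly as $\{e_\alpha\}_{\alpha<\omega_1}$ and put $E^\circ=\{e_{\omega\cdot\alpha+1}:\alpha<\omega_1\}$. Passing to a subset never raises the position of an element in the increasing enumeration. Passing to $E^\circ$ strictly lowers it, since $\alpha<\omega\cdot\alpha+1$. An ordinal cannot decrease infinitely often. □

Now let $\Delta\subset B$ be a nondegenerate closed triangle. Identify its affine hull with $\mathbb R^2$. In this plane, interiors, distances, $|\cdot|$ and the dot product are Euclidean. The restriction $g$ of $\|\cdot\|^2$ to the plane is differentiable, strictly convex and superlinear. Hence $\nabla g$ is a homeomorphism of $\mathbb R^2$ and the conjugate $g^*$ is strictly convex [15, Section 26]. On the plane,
$$\phi(v,x)=g(v)-v\cdot\nabla g(x)+g^*(\nabla g(x)).\tag{2.2}$$
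In particular, $v\mapsto\phi(v,x)-\phi(v,z)$ is affine, with gradient $\nabla g(z)-\nabla g(x)$.

**Lemma 2.4.** *Let $R$ be a continuous quasi-φ-nonexpansive retraction of $\Delta$ onto a segment $\Lambda\subset\operatorname{int}\Delta$, and let $\mu>0$. Then there are $\delta\in(0,\mu)$ and a continuous quasi-φ-nonexpansive retraction $Q$ of $\Delta$ onto $\Sigma=\{v:\operatorname{dist}(v,\Lambda)\le\delta\}\subset\operatorname{int}\Delta$ such that $|Qx-Rx|<\mu$ on $\Delta$.*

*Proof.* Put $m_t(x)=(\nabla g)^{-1}\big((1-t)\nabla g(x)+t\nabla g(Rx)\big)$. By (2.2),
$$\phi(v,m_t(x))=(1-t)\phi(v,x)+t\phi(v,Rx)-\kappa_t(x).$$
Here $\kappa_t(x)$ is independent of $v$, continuous, concave in $t$ and zero at $t=0$. It is positive if $0<t<1$ and $x\notin\Lambda$.

For a small $\eta>0$, take a continuous $\chi:\Delta\to[0,1-\eta]$ which is $0$ where $\operatorname{dist}(x,\Lambda)\le\eta$ and $1-\eta$ where $\operatorname{dist}(x,\Lambda)\ge2\eta$. Set $Yx=m_{\chi(x)}(x)$. As $\eta\to0$, $Y\to R$ uniformly, because at each $x$ either $\chi(x)$ is close to $1$ or $x$ is close to $Rx$.

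Let $\kappa>0$ be the minimum of $\kappa_{1-\eta}$ on $\{x\in\Delta:\operatorname{dist}(x,\Lambda)\ge\eta\}$. By concavity, $\kappa_{\chi(x)}(x)\ge\kappa\chi(x)$ on $\Delta$. Choose $\delta<\min\{\eta,\mu\}$ so small that $\Sigma\subset\operatorname{int}\Delta$ and $\phi(v,Rx)\le\phi(v,x)+\kappa$ for $v\in\Sigma$, $x\in\Delta$. Then $\phi(v,Yx)\le\phi(v,x)$ for $v\in\Sigma$.

Hence $Q=Proj_\Sigma\circ Y$ is a quasi-φ-nonexpansive retraction onto $\Sigma$. By (2.1), $\phi(Rx,Qx)\le\phi(Rx,Yx)$. Compactness of $\Delta$ now gives $|Qx-Rx|<\mu$ when $\eta$ is small. □

Fix $p\in\mathbb R^2$, $M>0$ and unit vectors $e,e'$. The identity
$$\phi(p,z)=\phi(p,y)+\phi(y,z)+(\nabla g(z)-\nabla g(y))\cdot(y-p)$$
shows that $\phi(p,\cdot)$ increases strictly along each ray from $p$, and it tends to infinity. For $0\le t\le M$, let $a(t)$ and $a'(t)$ be the points with $\phi(p,\cdot)=t$ on the rays with directions $e$ and $e'$. Put $\Lambda=a([0,M])$, $\Lambda'=a'([0,M])$ and
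$$\rho(x)=\max\{\phi(p,Proj_\Lambda x),\phi(p,Proj_{\Lambda'}x)\},\qquad Rx=a(\rho(x)),\qquad R'x=a'(\rho(x)).$$
These objects depend continuously on $p,e,e',t,x$. The mappings $R$ and $R'$ fold the two segments onto each other.

**Lemma 2.5.**

1. *$R$ is a quasi-φ-nonexpansive retraction onto $\Lambda$, and $\phi(v,Rx)<\phi(v,x)$ for $v\in\Lambda$, $x\notin\Lambda\cup\Lambda'$. The same holds for $R'$ and $\Lambda'$. Moreover, $\rho\circ R=\rho\circ R'=\rho$.*
2. *If the angle $\gamma$ between $e$ and $e'$ lies in $(0,\pi/2)$, then $a(t)$ and $a'(t)$ are joined by a path whose points $y$ satisfy*
$$\rho(y)=t,\qquad|\nabla g(y)-\nabla g(a'(t))|\le|\nabla g(a(t))-\nabla g(a'(t))|.$$

*Proof.* (1) By (2.1), $\rho=\phi(p,\cdot)$ on $\Lambda\cup\Lambda'$. Thus $R$ and $R'$ are retractions which preserve $\rho$.

Let $y=Proj_\Lambda x$. If $Rx=y$, the inequalities follow from (2.1). Otherwise $Rx$ lies beyond $y$ on $\Lambda$, so $y$ is not the far endpoint and
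$$\nabla g(x)\cdot e\le\nabla g(y)\cdot e\le\nabla g(Rx)\cdot e.$$
Hence $\phi(v,x)-\phi(v,Rx)$ is smallest on $\Lambda$ at $v=p$. Its value there is $\phi(p,x)-\phi(p,Proj_{\Lambda'}x)\ge\phi(Proj_{\Lambda'}x,x)$. This gives both inequalities, and $R'$ is treated symmetrically.

(2) Assume $t>0$, and put $u=\nabla g(a(t))$, $u'=\nabla g(a'(t))$. The affine function $\phi(\cdot,a'(t))-\phi(\cdot,a(t))$ is zero at $p$, nonnegative at $a(t)$ and nonpositive at $a'(t)$. Therefore $u'\cdot e\le u\cdot e$ and $u\cdot e'\le u'\cdot e'$.

Define $\zeta$ by $\zeta\cdot e=u\cdot e$ and $\zeta\cdot e'=u'\cdot e'$. Our path is the preimage of $[u,\zeta]\cup[\zeta,u']$ under $\nabla g$. By (2.2), the position of $Proj_\Lambda y$ on $\Lambda$ is a nondecreasing function of $\nabla g(y)\cdot e$, and likewise for $\Lambda'$. So $\rho=t$ on the path.

In orthonormal coordinates with $e'=(1,0)$ and $e=(\cos\gamma,\sin\gamma)$, the vectors $u'-\zeta$ and $u-\zeta$ are nonnegative multiples of $(0,-1)$ and $(-\sin\gamma,\cos\gamma)$. Their dot product is nonpositive, so the triangle with vertices $u,\zeta,u'$ has diameter $|u-u'|$. □

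## 3. Main results

**Theorem 3.1.** *Let $B$ be a smooth and strictly convex Banach space, and let $C\subset B$ be a closed convex set not contained in a line. Let $\Omega$ be uncountable and let $0<\theta<\frac12\operatorname{diam}C$. Then there is $x^*\in B^*$ with $\|x^*\|=1$ and the following property. For every parameter-free algorithm for admissible families, there is an admissible family $\{T_i\}_{i\in\Omega}$, with common fixed point $p$, on which*
$$\limsup_{n\to\infty}|\langle x_n-p,x^*\rangle|\ge\theta.$$

*Proof.* Steps 1–3 construct mappings which appear to favor one of two distant points. After finitely many queries, such a mapping can still be replaced by one which fixes both points. Steps 4–7 use these mappings against the algorithm.

**Step 1. Choose the segments and the scales.**

Take a triangle $\Delta\subset C$ with interior points $p^\pm$ such that $\|p^+-p^-\|>2\theta$. Choose affine coordinates with $p^\pm=(\pm1,0)$, and put $p^\pm_s=(\pm1,s)$. For a suitable norm-one $x^*$, a real $c$ and a small $s_*>0$,
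$$\langle p_s^-,x^*\rangle<c-\theta,\qquad\langle p_s^+,x^*\rangle>c+\theta,\qquad0\le s\le s_*.\tag{3.1}$$

We apply Lemma 2.5 to three *types* $\tau\in\{+,-,0\}$.

- For $\tau=\pm$, take $p=p_s^\pm$, $e'=(\mp1,0)$, $e=(\mp\cos\gamma,\sin\gamma)$, and $M$ slightly larger than $\phi(p^\pm,p^\mp)$.
- For $\tau=0$, take the data of type $+$, but with $e=e'$.

Write $\Lambda_s,\Lambda'_s,\rho_s,R_s,R'_s$ for the resulting objects, suppressing the type. Choose $M$ so that $\Lambda'_0\subset\operatorname{int}\Delta$. Then take $\gamma\in(0,\pi/3)$ and $s_*$ so small that, for all $s\in[0,s_*]$, the segments and the paths of Lemma 2.5 lie in $\operatorname{int}\Delta$, and $p_s^+,p_s^-\in\Lambda'_s$. Let $V_s=V_0+(0,s)$ be the union of the lines containing $\Lambda_s$ and $\Lambda'_s$.

A *word* $w$ is a nonempty finite string over $\{0,1,2\}$. The letter $b$ denotes an infinite string, and $b\supset w$ means that $b$ begins with $w$. Starting from $\varepsilon_1=s_*/3$, we shall choose $\varepsilon_n>0$ such that
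$$r_n:=\varepsilon_n/10,\qquad\delta_n:=3\varepsilon_{n+1}\le2^{-n-1}r_n.\tag{3.2}$$
Put $s_w=\sum_m w_m\varepsilon_m$ and $s_b=\sum_m b_m\varepsilon_m$. If $w$ has length $n$ and $b\supset w$, then $s_w\le s_b\le s_w+\delta_n\le s_*$.

Call $x\in\Delta$ *$(n,s)$-far* if $\operatorname{dist}(x,V_s)\ge r_n/2$. Given $\varepsilon_1,\dots,\varepsilon_n$, make the following choices in order, for all types at once.

**(a)** By Lemma 2.5(1) and compactness, choose $\mu_n>0$, with $\mu_n\le\mu_{n-1}/2$ if $n>1$, such that
$$\phi(v,R'_sy)<\phi(v,x),\qquad v\in\Lambda_s',$$
whenever $s\in[0,s_*]$, $x$ is $(n,s)$-far, $y\in\Delta$ and $|\rho_s(y)-\rho_s(x)|\le2\mu_n$.

**(b)** For each word $w$ of length $n$, put $s=s_w$ and apply Lemma 2.4 to $R'_s$. We obtain a retraction $Q_w$ onto a neighborhood $\Sigma_w$ of $\Lambda'_s$, lying within distance $r_n$ of $\Lambda'_s$. By (a) and compactness, a close enough approximation has two further properties. First,
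$$|\rho_s(z)-\rho_s(x)|<\mu_n,\qquad x\in\Delta,\ z\in[R'_sx,Q_wx].\tag{3.3}$$
Second, if $m\le n$, $x$ is $(m,s)$-far, $y\in\Delta$ and $|\rho_s(y)-\rho_s(x)|\le2\mu_m$, then
$$\phi(v,Q_wy)<\phi(v,x),\qquad v\in\Sigma_w.\tag{3.4}$$

**(c)** Choose $\varepsilon_{n+1}$ so small that (3.2) holds and each of these finitely many sets $\Sigma_w$ contains the closed $\delta_n$-neighborhood of $\Lambda'_{s_w}$. By Lemma 2.5(1) and compactness, we may also require
$$\phi(v,R_{s'}x)<\phi(v,x)\quad(v\in\Lambda_s),\qquad|\rho_s(R_{s'}x)-\rho_s(x)|<\mu_n,\tag{3.5}$$
whenever $s,s'\in[0,s_*]$, $|s-s'|\le\delta_n$ and $x$ is $(n,s)$-far.

**Step 2. Construct mappings which reveal $b$ one digit at a time.**

Fix a type and a string $b$. Write $s=s_b$, and let $s_n$ be its $n$-th partial sum. Define, on $\Delta$,
$$\psi_n(x)=\min\{1,\max\{0,2-\operatorname{dist}(x,V_{s_n})/r_n\}\},$$
$$\sigma_b(x)=s_1+\sum_{n\ge1}\psi_n(x)(s_{n+1}-s_n),\qquad L_bx=R_{\sigma_b(x)}x.\tag{3.6}$$
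The series converges uniformly, so $L_b$ is continuous. For a word $w$ of length $n$, put
$$U_w=\{x\in\Delta:\operatorname{dist}(x,V_{s_w})<2r_n\}.$$

Since $2r_{n+1}+\delta_n\le r_n$, the inequality $\psi_{n+1}(x)>0$ forces $\psi_n(x)=1$. Thus $U_w$ shrinks when $w$ is extended. If $x\notin U_w$ and $b\supset w$, then $\psi_m(x)=0$ for $m\ge n$, so $L_bx$ depends only on $w$.

Each of the at most two lines of $V_{s_w}$ has three translates corresponding to the next digit. These are at least $\varepsilon_{n+1}\cos\gamma>4r_{n+1}$ apart. So no point lies in all of $U_{w0},U_{w1},U_{w2}$.

The *level* of $x$ is the least $n$ with $\psi_n(x)<1$, or $\infty$ if there is none. If the level is $\infty$, as it is on $\Lambda_s$, then $L_bx=R_sx\in\Lambda_s$. If the level is $n<\infty$, then $x$ is $(n,s)$-far and $s_n\le\sigma_b(x)\le s$. In that case (3.5) gives $\phi(v,L_bx)<\phi(v,x)$ for $v\in\Lambda_s$. Hence $L_b$ is quasi-φ-nonexpansive and $Fix(L_b)=\Lambda_s$.

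If $x$ has level $n$, then $L_bx\in V_{\sigma_b(x)}$ lies within $\delta_n$ of $V_{s_n}$. Therefore *$L_b$ strictly raises every finite level*. It follows that $L_b^kx\in\Lambda_{s'}$ for some $s'$ with $|s'-s|\le\delta_k$, so $\operatorname{dist}(L_b^kx,\Lambda_s)\to0$ uniformly. Since $L_b$ is uniformly continuous and fixes $\Lambda_s$, it is uniformly asymptotically regular. Thus $L_b$ is tame.

**Step 3. Construct the replacements.**

Fix a type $\pm$, a word $w$ of length $n$ and a finite set $X\subset\Delta\setminus U_w$. Take $b=w000\cdots$, and abbreviate $s=s_w$, $L=L_b$, $\rho=\rho_s$, $Q=Q_w$, $\Sigma=\Sigma_w$. We construct a tame $G$ with $G=L$ on $X$ and $Fix(G)=\Sigma$.

The set $X$ misses $\Sigma$, and each $x\in X$ has a level $m(x)\le n$. Put
$$O_x=\{y\in\operatorname{int}\Delta:|\rho(y)-\rho(x)|<\mu_{m(x)}\}.$$
Within $O_x$, we can join $Lx$ to $R_sx$ by $s'\mapsto R_{s'}x$, using (3.5). We can continue to $R'_sx$ by Lemma 2.5(2), and then to $Qx$ by (3.3). A connected open planar set remains path connected when finitely many points are removed. So there is a path $\Gamma_x:[0,1]\to O_x$ from $Lx$ to $Qx$ which avoids $X\setminus\{Lx\}$.

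Let $D_x=\{y\in\Delta:|y-x|\le2\eta\}$, where $\eta>0$ is so small that:

- the sets $D_x$ are disjoint from each other and from $\Sigma$;
- $\Gamma_x$ meets $D_{x'}$ only if $x'=Lx$;
- $[Qx,Qy]\subset O_x$ for $y\in D_x$;
- $\phi(v,Qz)\le\phi(v,y)$ whenever $v\in\Sigma$, $y\in D_x$, $z\in\Delta$ and $|\rho(z)-\rho(x)|\le2\mu_{m(x)}$.

The last condition can be met by (3.4) and compactness. Put $G=Q$ outside the sets $D_x$. For $y\in D_x$ and $t=|y-x|/\eta$, put
$$Gy=\begin{cases}\Gamma_x(t),&0\le t\le1,\\(2-t)Qx+(t-1)Qy,&1\le t\le2.\end{cases}$$
Then $G$ is continuous, agrees with $L$ on $X$ and fixes $\Sigma$.

An orbit starting at $y\in D_x$ visits $D_x,D_{Lx},\dots,D_{L^jx}$ for some $j$. The levels of these centers increase strictly, so $j<n$. The orbit next reaches a point $z\in O_{L^jx}$ outside all the sets $D_{x'}$, and then stays at $Qz\in\Sigma$. Since $Lx'\in O_{x'}$ for each $x'\in X$,
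$$|\rho(z)-\rho(x)|\le\sum_{l=0}^j\mu_{m(L^lx)}\le2\mu_{m(x)}.$$
Hence $\phi(v,Qz)\le\phi(v,y)$ for $v\in\Sigma$. An orbit starting at any other point $y$ stays at $Qy$ after one step.

So, for $k\ge n+1$, the mapping $G^k=G^{n+1}$ is a quasi-φ-nonexpansive retraction onto $\Sigma$. The earlier powers have finite constants, because $\phi$ is bounded on $\Delta\times\Delta$ and bounded away from zero on $\Sigma\times\bigcup_xD_x$. Thus $G$ is tame.

To pass from $\Delta$ to $C$, replace each mapping $T$ by $T\circ Proj_\Delta$, and each $U_w$ by its preimage in $C$ under $Proj_\Delta$. Since $(T\circ Proj_\Delta)^k=T^k\circ Proj_\Delta$, inequality (2.1) shows that tameness is preserved. Restore the types and write $p_b^\pm=p_{s_b}^\pm$. Apart from (3.1), the rest of the proof uses only the following facts.

- **(H1)** Each $L_b^\tau$ is tame, and $Fix(L_b^0)\cap Fix(L_b^\pm)=\{p_b^\pm\}$.
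- **(H2)** $U_w^\tau$ shrinks when $w$ is extended. For any $x,w,\tau$, some digit $j$ satisfies $x\notin U^\tau_{wj}$.
- **(H3)** If $x\notin U_w^\tau$, then $L_b^\tau x$ has the same value, denoted $L_w^\tau x$, for all $b\supset w$.
- **(H4)** For $\tau=\pm$ and finite $X\subset C\setminus U_w^\tau$, some tame mapping agrees with $L_w^\tau$ on $X$ and fixes $p_b^+$ and $p_b^-$ for all $b\supset w$.

**Step 4. Describe the positions of the adversary.**

Choose disjoint subsets $\{o\}$, $\Omega_+$ and $\Omega_-$ of $\Omega$, the last two of cardinality $\aleph_1$. Their members have types $0$, $+$ and $-$, respectively. Identify $\Omega_+$ with the set in Lemma 2.3(1), and $\Omega_-$ with $\omega_1$. All other indices receive the identity mapping.

A *position* consists of a record of finitely many iterations, a word $w$, a finite binary string $\pi$, a set $A$ of *undecided* indices, and tame mappings $T_i$ for $i\notin A$. We require:

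1. For $i\notin A$, $T_i$ agrees with the record and fixes $p_b^\pm$ for all $b\supset w$.
2. For $i\in A$ of type $\tau$, the recorded queries lie outside $U_w^\tau$ and were answered by $L_w^\tau$.
3. $o\in A$, the set $A\cap\Omega_-$ is uncountable, and every member of $A\cap\Omega_+$ begins with $\pi$.

Initially the record and $\pi$ are empty, $w=0$, and $A=\{o\}\cup\Omega_+\cup\Omega_-$.

Every position can be *completed* to an admissible family which agrees with its record. Take any $b\supset w$ and any $i\in A\setminus\{o\}$. Give $o$ and $i$ the mappings $L_b^\tau$ of their types, and use (H4) for the other undecided indices. By (H1), there is exactly one common fixed point.

Say that an extension $w'$ of $w$ *settles* an index $i\in A$ of type $\tau$ if the next probe of $i$, answered by $L_{w'}^\tau$, names only points outside $U_{w'}^\tau$ and stops. Every extension of $w'$ then settles $i$ too.

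Any extension of $w$ can be extended further to settle a given $i\in A$. Indeed, whenever the probe names a point, append a digit given by (H2), and answer using (H3). If this went on forever, it would define a string $b$ such that the probe never stops on $L_b^\tau$. Some completion has $T_i=L_b^\tau$, so this is impossible.

Since there are only countably many words, we obtain:

$(*)$ *Given finitely many undecided indices and finitely many uncountable sets of undecided indices, some proper extension of $w$ settles these indices and uncountably many members of each set.*

**Step 5. Describe the moves.**

A *move* is specified by proper extensions $w'$ of $w$ and $\pi'$ of $\pi$, and by a decision whether to *prune*. Form $A'$ by keeping the members of $A$ settled by $w'$, and discarding the members of $\Omega_+$ which do not begin with $\pi'$. If the move prunes, replace the remaining part $E$ of $\Omega_-$ by $E^\circ$. The move is allowed only if $A'$ satisfies condition 3.

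Each index in $A\setminus A'$ receives a mapping from (H4), applied to $w$ and its recorded queries. These mappings are selected by a choice function fixed in advance. The next iteration is then carried out, using $T_i$ for $i\notin A'$ and $L_{w'}^\tau$ for $i\in A'$. The probes of the decided indices stop, since their mappings occur in a completion of the old position. The result is a new position.

From now on, we consider only positions reachable from the initial one. *There are countably many of them.*

An infinite sequence of moves determines a string $b$ and an infinite binary string $\pi_\infty$. Call an index a *survivor* if it is never decided, and give each survivor the mapping $L_b^\tau$ of its type. The resulting family produces the entire record. The index $o$ survives, and the only possible survivor in $\Omega_+$ is $\pi_\infty$. If the survivors other than $o$ form a nonempty subset of $\Omega_+$, the family is admissible with solution $p_b^+$. If they form a nonempty subset of $\Omega_-$, it is admissible with solution $p_b^-$.

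Suppose now that the theorem fails for the given algorithm. By (3.1), eventually $\langle x_n,x^*\rangle>c$ in the first case, and eventually $\langle x_n,x^*\rangle<c$ in the second.

**Step 6. Show that every index in $\Omega_+$ locks some position.**

Say that $i\in\Omega_+$ *locks* a position $P$ if $i$ is undecided at $P$, and the latest output satisfies $\langle x_n,x^*\rangle>c$ at every later position, reachable from $P$, at which $i$ is still undecided.

Suppose that $i$ locks no position. From each position at which $i$ is undecided, we can then reach a later such position with $\langle x_n,x^*\rangle\le c$. By $(*)$, we can also make a pruning move which keeps $i$ undecided, taking $\pi'$ to be an initial segment of $i$.

Alternate these two operations. By Lemma 2.3(2), the survivors are exactly $o$ and $i$. Yet $\langle x_n,x^*\rangle\le c$ infinitely often, contrary to Step 5.

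**Step 7. Obtain a contradiction.**

There are countably many positions and $\Omega_+$ is uncountable. So one position $P$ is locked by every member of an uncountable set $Y\subset\Omega_+$. Fix $a\in\Omega_-$ undecided at $P$. Call a position *wide* if $a$ and uncountably many members of $Y$ are undecided there. The position $P$ is wide.

At a wide position, there are two incompatible extensions of $\pi$, each of which begins uncountably many undecided members of $Y$. This holds because an uncountable subset of $\{0,1\}^{\mathbb N}$ has at least two condensation points. By $(*)$, each of these extensions can be used in a move, without pruning, to another wide position.

Starting from $P$, we thus obtain a full binary tree of wide positions. The strings $\pi_\infty$ of its branches form a nonempty perfect set, so one of them is not in $\Omega_+$.

Along that branch, $a$ survives and no member of $\Omega_+$ does. By Step 5, eventually $\langle x_n,x^*\rangle<c$. But at every position on the branch, some member of $Y$ is still undecided. That member locks $P$, so $\langle x_n,x^*\rangle>c$ at every position after $P$. This contradiction proves the theorem. □

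The constant $\frac12\operatorname{diam}C$ cannot be increased in general.

**Corollary 3.2.** *Let $C$ be the closed unit ball of a smooth and strictly convex Banach space of dimension at least two, and let $\Omega$ be uncountable. Then*
$$\inf_{\text{algorithms}}\ \sup_{\text{families}}\ \limsup_{n\to\infty}\|x_n-p\|=1,$$
*where the algorithms are parameter-free and the families are admissible. The infimum is attained by $x_n\equiv0$.*

*Proof.* Let $\theta\uparrow1$ in Theorem 3.1, and note that $\|p\|\le1$. □

We next show that, on compact sets, each of the three restrictions in Theorem 3.1 is needed: uncountability, dimension, and ignorance of the constants. The algorithms used for this are simple searches, and no efficiency is claimed for them.

**Theorem 3.3.** *Let $C$ be a compact convex subset of a smooth and strictly convex Banach space, and let $x_0\in C$. Consider families $\{T_i\}_{i\in\Omega}$ of closed generalized asymptotically quasi-φ-nonexpansive mappings on $C$ with $S=\bigcap_iFix(T_i)\ne\emptyset$.*

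1. *If $\Omega$ is countable, some parameter-free algorithm always gives $\operatorname{dist}(x_n,S)\to0$.*
2. *If $C$ lies in a line and $\Omega$ is arbitrary, some parameter-free algorithm always gives $x_n\to Proj_Sx_0$.*
3. *Let $\Omega$ be arbitrary. Suppose the algorithm is also given numbers $M_i$ with $\phi(p,T_ix)\le M_i\phi(p,x)$ for $p\in Fix(T_i)$, $x\in C$. Then some algorithm always gives $x_n\to Proj_Sx_0$. For asymptotically quasi-φ-nonexpansive mappings, one may take $M_i=k_{(1,i)}$.*

*Proof.* Each $T=T_i$ is continuous, so $Fix(T)$ is compact. It is also convex. Indeed, for $z=tp+(1-t)q$ with $p,q\in Fix(T)$ and $t\in[0,1]$,
$$\phi(z,T^nz)=t[\phi(p,T^nz)-\phi(p,z)]+(1-t)[\phi(q,T^nz)-\phi(q,z)].$$
The right side has nonpositive upper limit. Compactness gives $T^nz\to z$, and continuity gives $Tz=z$. Fix a sequence $\{q_m\}$ dense in $C$.

(1) Enumerate $\Omega$. At stage $k$, test $q_1,q_2,\dots$, one per iteration, until some $q$ satisfies $\|q-T_iq\|\le1/k$ for the first $k$ indices. This search ends, because all points sufficiently near $S$ qualify. Output $q$ until the next stage ends. Every cluster point of the outputs lies in $S$, so $\operatorname{dist}(x_n,S)\to0$.

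For (2) and (3), we use the values $T_iq_m$, $m\le n$, to construct decreasing compact sets $K_n$ with intersection $S$. Let $x_n$ minimize $\phi(\cdot,x_0)$ on $K_n$. Every cluster point of $\{x_n\}$ then minimizes $\phi(\cdot,x_0)$ on $S$, so $x_n\to Proj_Sx_0$.

(2) Identify $C$ with an interval. If $T_iq>q$, then $T_i$ has a fixed point to the right of $q$, and convexity gives $Fix(T_i)\subset[q,\infty)$. Similarly, $T_iq<q$ gives $Fix(T_i)\subset(-\infty,q]$. Let $K_n$ be the intersection of $C$ with all half-lines obtained in this way from $q_1,\dots,q_n$. If $T_iy>y$, then $T_iq_m>q_m$ for some $q_m>y$, so $y\notin K_m$. The case $T_iy<y$ is symmetric.

(3) Put
$$K_n=\{v\in C:\phi(v,T_iq_m)\le M_i\phi(v,q_m)\ \text{ for all }i\in\Omega,\ m\le n\}.$$
These sets contain $S$. If $v$ lies in all of them, then letting $q_m$ approach $v$ gives $\phi(v,T_iv)=0$ for every $i$. □

Theorems 3.1 and 3.3 together give the following characterization.

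**Corollary 3.4.** *For a nonempty compact convex subset $C$ of a smooth and strictly convex Banach space and a nonempty index set $\Omega$, the following are equivalent.*

1. *Some parameter-free algorithm gives $\operatorname{dist}(x_n,S)\to0$ for every family of closed generalized asymptotically quasi-φ-nonexpansive mappings with $S\neq\emptyset$.*
2. *Some parameter-free algorithm converges to the common fixed point of every admissible family.*
3. *$\Omega$ is countable or $C$ lies in a line.*

We close with Hilbert spaces. With one more dimension, the lower bound holds for the asymptotically nonexpansive mappings of Goebel and Kirk [6], even when all their powers are nearly nonexpansive.

**Theorem 3.5.** *Let $C$ be a closed convex subset of a Hilbert space, not contained in a plane, and let $\epsilon>0$. Theorem 3.1 remains true if every member $T$ of an admissible family is also required to be Lipschitz, to have $T^k$ nonexpansive for all large $k$, and to satisfy*
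$$\|T^kx-T^ky\|\le\|x-y\|+\epsilon,\qquad x,y\in C,\ k\ge1.$$

*Proof.* It suffices to establish (3.1) and (H1)–(H4) within this smaller class.

Take a tetrahedron $\Delta\subset C$ and orthonormal coordinates $(z,t)\in\mathbb R^2\times\mathbb R$ on its affine hull. Arrange that $(z^\pm,0)$ are interior points, where $z^\pm=(\pm\lambda,0)$ and $\lambda>\theta$. Choose scales satisfying (3.2), and put $p_b^\pm=(z^\pm,s_b)$. The first coordinate gives (3.1).

Let $V_s$ be the plane $t=s$, and define $\psi_n$, $\sigma_b$ and $U_w$ as in Step 2. They depend only on $t$. The function $\sigma_b$ fixes $s_b$ and has Lipschitz constant at most $\sum_n\delta_n/r_n\le\frac12$. Put
$$\Phi^\pm_\beta z=z^\pm+\min\{|z-z^\pm|,2\lambda\}(\mp\cos\beta,\sin\beta).$$
These are nonexpansive retractions onto segments, and $\Phi_\beta^\pm\Phi_{\beta'}^\pm=\Phi_\beta^\pm$. Define
$$L_b^\pm(z,t)=(\Phi_\gamma^\pm z,\sigma_b(t)),\qquad L_b^0(z,t)=(\Phi_0^+z,\sigma_b(t)).$$
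Take $\gamma\in(0,\pi/3)$ and $s_*$ so small that $2\lambda\gamma\le\epsilon$ and $(\Phi^\pm_\beta z,s)\in\Delta$ for all $z$, $\beta\in[0,\gamma]$, $s\in[0,s_*]$. The mappings $L_b^\tau$ are nonexpansive, their powers converge uniformly, and (H1)–(H3) follow as before.

For (H4), let $w$ have length $n$, and put $b=w000\cdots$, $s=s_w$, $I=[s,s+\delta_n]$. Then $\sigma_b(t)=s$ for $|t-s|<2r_n$. Define
$$\tilde\sigma(t)=\sigma_b(t)+\max\{0,\delta_n-|t-s-\delta_n|\},\qquad G(z,t)=\big(\Phi^\pm_{\gamma(1-\psi_n(t))}z,\tilde\sigma(t)\big).$$
The mapping $G$ is Lipschitz and equals $L_w^\pm$ off $U_w$.

The function $\tilde\sigma$ is nonexpansive and fixes $I$ pointwise. It maps $(s-2r_n,s+2r_n)$ into $I$, and elsewhere it at least halves the distance to $s$. So some $\tilde\sigma^N$ maps the bounded range of $t$ into $I$, where $\psi_n=1$. For $k>N$,
$$G^k(z,t)=(\Phi_0^\pm z,\tilde\sigma^N(t)).$$
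This is a nonexpansive retraction onto $[z^-,z^+]\times I=Fix(G)$, which contains $p^\pm_{b'}$ for all $b'\supset w$.

Every power of $G$ has the form $(\Phi^\pm_{\beta(t)}z,\tilde\sigma^k(t))$ with $0\le\beta(t)\le\gamma$. It therefore increases distances by at most $2\lambda\gamma\le\epsilon$. Compose all the mappings with the metric projection onto $\Delta$, and apply Steps 4–7. □

**Remark 3.6.** In each family produced by Steps 4–7, two of the mappings already determine the solution. The difficulty is that a deterministic algorithm cannot single them out among uncountably many. Randomized algorithms are not covered by our results.
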